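\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{mainthm}{Theorem \ref{Thm:Main}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}

\title{Proximal Langevin Algorithm: \\ The Worst-Case Bias in R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the R\'enyi bias of the Proximal Langevin Algorithm (PLA) can be.
For $\alpha$-strongly logconcave, $L$-smooth targets on $\R^n$ with $n\ge2$, step size $\epsilon\gtrsim 1/L$, and every order $q$ from a constant up to $\infty$, the worst-case bias is
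$\Theta\big(n\log(1+\epsilon L)+nq\log(1+\frac{1}{q\alpha\epsilon})\big)$.
Gaussian targets account only for the first term.
For small step sizes we prove that PLA converges in max-divergence ($q=\infty$) with bias $O(n\kappa\,\epsilon L\log\frac{e}{\epsilon L})$, where $\kappa=L/\alpha$. The linear factor $\kappa$ and the logarithm are both necessary.
If strong logconcavity is relaxed to a log-Sobolev inequality, the bias can be infinite for all $q\ge3/\epsilon$.
\end{abstract}

\section{Introduction}

A sampling algorithm without a Metropolis filter converges to the wrong distribution.
R\'enyi divergence of large order measures how much this error inflates the probability of rare events.
The extreme case is the max-divergence, which bounds the ratio of densities everywhere and underlies warm starts and pure differential privacy.

We consider this error for the {\em Proximal Langevin Algorithm (PLA)} with target $\nu\propto e^{-f}$ on $\R^n$:
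\begin{align}\label{Eq:PLA}
x_{k+1}=x_k-\epsilon\nabla f(x_{k+1})+\sqrt{2\epsilon}\,z_k,\qquad z_k\sim\N(0,I).
\end{align}
The scheme goes back to Pereyra~\cite{P16} and Bernton~\cite{B18}. For convex $f$ it is stable at every step size, which is a main reason for using an implicit method~\cite{HSR21}.

Wibisono~\cite{W19} proved that if the biased limit $\nu_\epsilon$ of PLA satisfies a log-Sobolev inequality (LSI) or a Poincar\'e inequality, then PLA converges in R\'enyi divergence up to the bias term $R_{2q-1,\nu}(\nu_\epsilon)$.
He left the size of this term open, but computed it for Gaussians. There it is at most $\frac n2\log(1+\frac{\epsilon L}{2})$ for all orders.
In contrast, the Gaussian bias of the explicit Unadjusted Langevin Algorithm (ULA) is infinite once $q\ge 2/(\epsilon L)$~\cite{VW19}.
We ask how much of this advantage survives beyond Gaussians, since that decides how far the R\'enyi guarantees in~\cite{W19} can be taken.

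Let $\B_q$ be the largest bias $R_{q,\nu}(\nu_\epsilon)$ over targets with $\alpha I\preceq\nabla^2f\preceq LI$, and let
\begin{align}\label{Eq:Phi}
\Phi_q=n\log(1+\epsilon L)+nq\log\Big(1+\frac1{q\alpha\epsilon}\Big).
\end{align}
At $q=\infty$ we read $q\log(1+x/q)$ as $x$. Our main result identifies $\B_q$ up to a constant factor.

\begin{mainthm}
For every $h_0>0$ there are $c,q_0>0$ such that, for all $n\ge2$, $0<\alpha\le L$, $\epsilon\ge h_0/L$ and $q_0\le q\le\infty$, we have $c\,\Phi_q\le\B_q\le C\,\Phi_q$. Here $C$ is universal.
\end{mainthm}

Thus, under strong logconcavity (SLC), the bias is finite at all orders, but Gaussians are far from the worst case.
At $\epsilon=1/L$ the Gaussian bias is $O(n)$. The worst-case bias is of order $nq\log(1+\kappa/q)$, which rises to $n\kappa$ in max-divergence.
The hard target is a perturbation of a product measure in the plane, in which one coordinate drives the other around a cycle of distributions.
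Discretization makes each turn of the cycle change the log-density by a fixed amount, and these changes add up.

Our second result covers small step sizes.
We show that PLA reaches max-divergence $\delta$ in $\tilde O(n\kappa^2/\delta)$ iterations, with no correction step (Theorem~\ref{Thm:Max}).
The bias bound behind this is tight in $n$ and $\kappa$ when $\epsilon L$ is fixed. It is also tight in $\epsilon L$, including a logarithm, when $\kappa\geq 3$ is fixed and $n$ is large (Theorem~\ref{Thm:Small}).
Finally, under LSI and third-order smoothness, the advantage of PLA over ULA at large orders can disappear (Theorem~\ref{Thm:LSI}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Algorithm} & {\bf Assumptions} & {\bf Order} & {\bf Worst-case bias}\\ \hline\hline
ULA~\cite{VW19} & Gaussian & $q\ge2/(\epsilon L)$ & $\infty$\\ \hline
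PLA~\cite{W19} & Gaussian & all $q$ & $O(n\log(1+\epsilon L))$\\ \hline
PLA (Theorem~\ref{Thm:Main}) & SLC, $\epsilon\gtrsim1/L$ & $q_0\le q\le\infty$ & $\Theta(\Phi_q)$\\ \hline
PLA (Theorem~\ref{Thm:Max}) & SLC, $\epsilon\le1/L$ & all $q\le\infty$ & $O(n\kappa\,\epsilon L\log\frac e{\epsilon L})$\\ \hline
PLA (Theorem~\ref{Thm:LSI}) & LSI, bounded $f'',f'''$ & $q\ge3/\epsilon$ & $\infty$\\ \hline
\end{tabular}
\caption{R\'enyi bias at large orders for $L$-smooth targets.}
\end{table}

Existing R\'enyi bounds for ULA and its Moreau--Yosida variant~\cite{GT20,CELSZ25,XZ26} use a step size that shrinks with $q$, as the Gaussian example forces.
For PLA, Li, Liu and Wang~\cite{LLW25} prove a second-order error bound in Kullback--Leibler (KL) divergence on finite time intervals. Their analysis includes a pointwise bound by $e^{-\gamma f}$ with $\gamma<1$, whose constant grows with time.
Max-divergence guarantees are known for other samplers, by postprocessing~\cite{MV22} or with a restricted Gaussian oracle~\cite{KZ24}. We know of none for an unadjusted Langevin discretization.
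In weaker metrics the condition number can be removed from the bias. For ULA, the KL bias is $O(n\epsilon L)$~\cite{DMM19}, and Pedrotti and Whalley~\cite{PW26} prove $\sqrt\alpha\,W_2\le6\epsilon L\sqrt n$.
Theorem~\ref{Thm:Main} rules out any such $\kappa$-free bound for PLA at large orders.

Our proofs adapt several known ideas.
The upper bound in Theorem~\ref{Thm:Main} uses the moving reference point from the last-iterate analysis of subgradient methods~\cite{SZ13,ZG23}. Its logarithm resembles the one shown to be necessary there~\cite{HLPR19}.
The lower bound is modeled on the geometric stochastic pumps of statistical physics~\cite{SN07}, and uses a weak error expansion in the style of~\cite{TT90}.
Theorem~\ref{Thm:Max} combines a time-dependent version of the mirror Langevin diffusion~\cite{ZPFP20} with the shifting arguments of~\cite{ATW06,AC23} and the control representation of~\cite{BD98}.

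Section~\ref{Sec:Main} presents the main result, and Section~\ref{Sec:Max} the results for small step sizes.
Section~\ref{Sec:Review} collects standard facts.
The proofs are in Sections~\ref{Sec:ProofMain} and~\ref{Sec:ProofMax}, and Section~\ref{Sec:Disc} lists what remains open.

\section{Algorithm and main result}\label{Sec:Main}

\subsection{Proximal Langevin Algorithm}

We say $\nu\propto e^{-f}$ is {\em $\alpha$-SLC and $L$-smooth} if $f\in C^2$ and $\alpha I\preceq\nabla^2f\preceq LI$. We denote the minimizer of $f$ by $x^\ast$, and write throughout
\[
h=\epsilon L,\qquad a=\alpha\epsilon,\qquad \kappa=L/\alpha=h/a .
\]
One step of PLA adds Gaussian noise and then applies the proximal map $T=(I+\epsilon\nabla f)^{-1}$.
Let $P$ be the resulting Markov kernel, $\rho_k$ the law of $x_k$, and $\nu_\epsilon$ the stationary distribution.

\subsection{R\'enyi divergence and worst-case bias}

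For $1<q<\infty$ the R\'enyi divergence is $R_{q,\nu}(\rho)=\frac1{q-1}\log\E_\nu[(\rho/\nu)^q]$.
The max-divergence is its limit $R_{\infty,\nu}(\rho)=\log\operatorname{ess\,sup}\rho/\nu$.
We define
\[
\B_q=\sup\{R_{q,\nu}(\nu_\epsilon)\colon \nu\text{ is $\alpha$-SLC and $L$-smooth on }\R^n\}.
\]
By rescaling space, $\B_q$ depends only on $q,n,\kappa$ and $h$.

\begin{example}[{\cite[Example~3]{W19}}]\label{Ex:Gauss}
If $\nu=\N(0,\frac1LI)$, then $\nu_\epsilon=\N(0,\frac1{L(1+h/2)}I)$. Hence
\[
R_{2,\nu}(\nu_\epsilon)=\frac n2\log\frac{(1+h/2)^2}{1+h},\qquad R_{\infty,\nu}(\nu_\epsilon)=\frac n2\log\Big(1+\frac h2\Big).
\]
\end{example}

\subsection{Main result: The worst-case bias of PLA under SLC}

\begin{theorem}\label{Thm:Main}
For every $h_0>0$ there are $c,q_0>0$ such that, for all $n\ge2$, $0<\alpha\le L$, $\epsilon\ge h_0/L$ and $q_0\le q\le\infty$,
\[
c\,\Phi_q\le\B_q\le C\,\Phi_q,
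\]
where $\Phi_q$ is defined in~\eqref{Eq:Phi} and $C$ is universal.
\end{theorem}

In particular, $\B_\infty=\Theta\big(n\log(1+\epsilon L)+\frac n{\alpha\epsilon}\big)$.
Letting $\alpha\to0$ shows that for $q\ge q_0$ there is no bound in terms of $n$, $q$ and $\epsilon L$ that holds for all smooth logconcave targets.

\subsection{Analysis of the upper and lower bounds}

The upper bound holds for all step sizes and all iterates. We prove it in Section~\ref{Sec:Upper}.

\begin{lemma}\label{Lem:Upper}
Let $\nu$ be $\alpha$-SLC and $L$-smooth, $\epsilon>0$, and $2\le q\le\infty$. If $x_0=x^\ast$, then $R_{q,\nu}(\rho_k)\le C\Phi_q$ for all $k\ge1$, with $C$ universal. The same bound holds for $\nu_\epsilon$.
\end{lemma}

The lower bound is the harder direction.

\begin{lemma}\label{Lem:Lower}
There is a universal $c>0$ with the following property. For every $h\in(0,1]$ there is $q_0(h)\geq 2$ such that, if $\epsilon L=h$, $n\ge2$ and $\min\{q,\kappa\}\ge q_0(h)$, then
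\[
\B_q\ge c\,h^4\,n\,q\log(1+\kappa/q).
\]
\end{lemma}

Here is the idea; the proof is in Sections~\ref{Sec:Cycle} and~\ref{Sec:Lower}.
We take $f(s,y)=V(s)+F(\theta(s),y)$, where $F$ is periodic in the phase $\theta$ and $\int e^{-F(\theta,y)}dy$ is constant.
Under $\nu$, the fast coordinate $y$ exerts no mean force on the slow coordinate $s$.
Under PLA it does, and for a suitable $F$ the force has a nonzero average $\omega\gtrsim\epsilon^2$ over a period.
This inflates the density of $s$ by roughly $e^{\omega\theta(s)}$.
Convexity is guaranteed if $V''$ is a large multiple of $(\theta')^2$, and the inflation is visible at order $q$ as long as $V'\lesssim q\omega\theta'$.
These two constraints leave room for about $\omega q\log(1+\kappa/q)$ periods.

\subsection{Proof of Theorem~\ref{Thm:Main}}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
The upper bound is Lemma~\ref{Lem:Upper}. For the lower bound, assume $h_0\le1$ and take $q_0=q_0(h_0)$ from Lemma~\ref{Lem:Lower}. In this proof $c$ may depend on $h_0$.
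Example~\ref{Ex:Gauss} gives $\B_q\ge\B_2\ge cn\log(1+h)$.

If $h_0/a<q_0$, then $q\log(1+\frac1{qa})\le\frac1a\le q_0/h_0$, so this is already enough.
Otherwise we apply Lemma~\ref{Lem:Lower} with the smaller smoothness constant $h_0/\epsilon\le L$, for which the condition number is $h_0/a$.
This gives $\B_q\ge cnq\log(1+\frac{h_0}{qa})\ge ch_0nq\log(1+\frac1{qa})$. Averaging the two lower bounds proves the claim.
\end{proof}

\section{Convergence in max-divergence}\label{Sec:Max}

\subsection{Convergence along PLA under SLC}

The bound in Lemma~\ref{Lem:Upper} does not vanish as $\epsilon\to0$. The next one does; we prove it in Section~\ref{Sec:ProofThmMax}.

\begin{theorem}\label{Thm:Max}
Let $\nu$ be $\alpha$-SLC and $L$-smooth, $0<h\le1$, and $x_0=x^\ast$. For all $k\ge1$,
\[
R_{\infty,\nu}(\rho_k)\le\frac{n}{2a^2(1+a)^{2k-2}}+3n\kappa h\log\frac eh .
\]
In particular, $\B_\infty\le3n\kappa h\log\frac eh$.
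\end{theorem}

Making each term at most $\delta/2$ gives the following.

\begin{corollary}
For $0<\delta\le1$, PLA started at $x^\ast$ with $\epsilon=\tilde\Theta(\frac{\delta}{n\kappa L})$ satisfies $\rho_k\le e^\delta\nu$ everywhere after $k=\tilde O(n\kappa^2/\delta)$ iterations.
\end{corollary}

The Langevin diffusion would be of no help as a discretization-free guide to the next result: the obstructions below are all created by the step size.

\subsection{Lower bounds for small step sizes}

We prove the following in Section~\ref{Sec:ProofSmall}.

\begin{theorem}\label{Thm:Small}
There is a universal $c>0$ such that for every $h\in(0,1]$:
\begin{enumerate}
\item If $n\ge2$ and $\kappa\ge q_0(h)$, then $\B_\infty\ge c\,n\kappa h^4$.
\item If $\kappa\ge3$ and $n$ is large enough in terms of $h$, then $\B_\infty\ge c\,nh\log\frac eh$.
\end{enumerate}
\end{theorem}

So for $\kappa=3$ in high dimension, the worst-case bias is $\Theta(nh\log\frac eh)$, whereas the Gaussian bias is $\Theta(nh)$.

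\subsection{Infinite bias under LSI}

We say $\nu$ satisfies LSI if, for some $\alpha>0$ and all $\rho$, we have $\E_\rho[\log\frac\rho\nu]\le\frac1{2\alpha}\E_\rho[\|\nabla\log\frac\rho\nu\|^2]$.
The target below meets the assumptions of the KL guarantee~\cite[Theorem~1]{W19}. We construct it in Section~\ref{Sec:ProofLSI}.

\begin{theorem}\label{Thm:LSI}
There is a distribution $\nu\propto e^{-f}$ on $\R$ that satisfies LSI, with $|f''|\le L$ and $|f'''|\le M$ for some constants $L,M$, such that the following holds.
For every $0<\epsilon<1/L$, PLA has a unique stationary distribution $\nu_\epsilon$, and $R_{q,\nu}(\nu_\epsilon)=\infty$ for all $q\ge3/\epsilon$.
\end{theorem}

\section{A review on PLA and R\'enyi divergence}\label{Sec:Review}

\paragraph{Notation.}
We write $\gamma_t$ for the density of $\N(0,tI)$, $W_1$ and $W_2$ for Wasserstein distances, and $\beta=1-1/q$.
The Moreau envelope of $f$ is $f_t(x)=\min_z\{f(z)+\frac1{2t}\|x-z\|^2\}$, with $f_0=f$.

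\paragraph{The PLA kernel.}
By a change of variables, $P$ has density
\begin{align}\label{Eq:Kernel}
p(x,y)=\det(I+\epsilon\nabla^2f(y))\,\gamma_{2\epsilon}(y+\epsilon\nabla f(y)-x).
\end{align}
Under $\alpha$-SLC, $T$ is $(1+a)^{-1}$-Lipschitz and fixes $x^\ast$.
Hence $P$ contracts $W_1$ and $W_2$ by the factor $(1+a)^{-1}$, the limit $\nu_\epsilon$ exists and is unique, and $\E_{\nu_\epsilon}\|x-x^\ast\|^2\le n/\alpha$.
The target also satisfies $\E_\nu\|x-x^\ast\|^2\le n/\alpha$, by integration by parts.
Using the last Gaussian step to pass to total variation,
\begin{align}\label{Eq:TV}
\TV(\rho P^k,\rho'P^k)\le\epsilon^{-1/2}(1+a)^{1-k}W_1(\rho,\rho').
\end{align}

\paragraph{R\'enyi divergence.}
For $1<q\le\infty$, $R_{q,\nu}(\rho)$ is nondecreasing in $q$, additive over products, and jointly lower semicontinuous in $(\rho,\nu)$ under weak convergence~\cite{VH14}.
In particular, bounds on $\rho_k$ pass to $\nu_\epsilon$.
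Since $\|\rho/\nu\|_{L^q(\nu)}=e^{\beta R_{q,\nu}(\rho)}$, H\"older's inequality gives, for $\phi\ge0$,
\begin{align}\label{Eq:Holder}
\E_\rho[\phi]\le e^{\beta R_{q,\nu}(\rho)}\,\E_\nu[\phi^{1/\beta}]^\beta .
\end{align}
We also use that $q\log(1+x/q)$ is increasing in $q$ and at most $x$.

\section{Proofs for Section~\ref{Sec:Main}}\label{Sec:ProofMain}

\subsection{Proof of Lemma~\ref{Lem:Upper}}\label{Sec:Upper}

We first track the Moreau envelope through a proximal step.

\begin{lemma}\label{Lem:Moreau}
Let $f$ be $\alpha$-strongly convex, $t\ge0$, and $t'=t+2\epsilon+a(t+\epsilon)$. Then $f_t(Tu)\le f_{t'}(u)$ for all $u$.
\end{lemma}
\begin{proof}
Fix $z$, and let $y=Tu$, $b=y-z$, $w=u-z$ and $\lambda=\epsilon/(t+\epsilon)$. Then $\nabla f(y)=(w-b)/\epsilon$, so
\[
f(z+\lambda b)-f(z)\le\lambda(f(y)-f(z))\le\lambda\Big(\frac{\langle w-b,b\rangle}\epsilon-\frac\alpha2\|b\|^2\Big).
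\]
Testing the minimum that defines $f_t(y)$ at $z+\lambda b$ adds the term $t\|b\|^2/(2(t+\epsilon)^2)$. Therefore
\[
f_t(y)\le f(z)+\frac{\langle w,b\rangle}{t+\epsilon}-\frac{t'\|b\|^2}{2(t+\epsilon)^2}\le f(z)+\frac{\|w\|^2}{2t'} .
\]
Minimizing over $z$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Upper}]
Let $t''=t'-2\beta\epsilon=t+a(t+\epsilon)+2\epsilon/q>0$. For $\xi\sim\N(0,I)$,
\[
\E\exp\Big(\frac{\beta\|x+\sqrt{2\epsilon}\xi-z\|^2}{2t'}\Big)=\Big(1+\frac{2\beta\epsilon}{t''}\Big)^{n/2}\exp\Big(\frac{\beta\|x-z\|^2}{2t''}\Big).
\]
With Lemma~\ref{Lem:Moreau}, and minimizing over $z$, this gives $Pe^{\beta f_t}\le(1+2\beta\epsilon/t'')^{n/2}e^{\beta f_{t''}}$.
Iterating from $t_0=0$ produces the times $t_j=\epsilon(a+\frac2q)\frac{(1+a)^j-1}a$. Since $f_t(x^\ast)=f(x^\ast)$, for all $k\geq 0$ we get
\begin{align}\label{Eq:Moment}
\log\E\, e^{\beta(f(x_k)-f(x^\ast))}\le\frac n2\Sigma,\qquad\Sigma:=\sum_{j\ge1}\log\Big(1+\frac{2\epsilon}{t_j}\Big).
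\end{align}

We now turn this moment bound into a density bound. By convexity,
\[
\|y-x+\epsilon\nabla f(y)\|^2\ge4\epsilon\langle\nabla f(y),y-x\rangle\ge4\epsilon(f(y)-f(x)).
\]
Also $\int e^{-f}\le e^{-f(x^\ast)}(2\pi/\alpha)^{n/2}$. Hence~\eqref{Eq:Kernel} gives
\[
p(x,y)/\nu(y)\le(1+h)^n(2a)^{-n/2}e^{f(x)-f(x^\ast)}.
\]
By Minkowski's inequality in $L^q(\nu)$, we have $e^{\beta R_{q,\nu}(\rho_{k+1})}\le\E\, e^{\beta R_{\infty,\nu}(p(x_k,\cdot))}$. Using~\eqref{Eq:Moment} and $\beta\ge\frac12$,
\[
R_{q,\nu}(\rho_{k+1})\le n\log(1+h)+\frac n2\log\frac1{2a}+n\Sigma .
\]
The middle term is at most $n\log(1+\frac1a)\le\Phi_q$, so it remains to bound $\Sigma$.

If $a\ge1$, then $t_j\ge\epsilon(2^j-1)$, so $\Sigma\le4\le C\log(1+h)$.
If $a<1$, let $J=\lceil\min\{q,1/a\}\rceil$. Then $a+\frac2q\ge\frac1J$ and $(1+a)^j-1\ge\frac12ja(1+ja)$, so
\[
\Sigma\le\sum_{j\le J}\log\frac{5J}j+\sum_{j>J}\frac{4J}{j(1+ja)}\le J\log(5e)+4J\log\Big(1+\frac1{Ja}\Big).
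\]
Since $Ja\le2$ and $J\le2q$, this is at most $Cq\log(1+\frac1{qa})$.
\end{proof}

\subsection{A cycle with a nonzero mean force}\label{Sec:Cycle}

Given a function $F(\theta,y)$ on $\R^2$, let $\nu^\theta\propto e^{-F(\theta,\cdot)}$. Let $\nu^\theta_\epsilon$ be the limit of one-dimensional PLA for this target, and define
\[
m(\theta)=\E_{\nu_\epsilon^\theta}[F_\theta],\qquad\omega=-\frac1{2\pi}\int_0^{2\pi}m(\theta)\,d\theta .
\]
Subscripts $\theta$, $y$ and $z$ on $F$, $\hat F$, $\Psi$ and $v$ denote partial derivatives.
The proof below uses Theorem~\ref{Thm:Max}, which is proved independently in Section~\ref{Sec:ProofThmMax}.

\begin{lemma}\label{Lem:Cycle}
There are a smooth function $F$, $2\pi$-periodic in $\theta$, and constants $c,\epsilon_0>0$ such that:
\begin{enumerate}
\item $F=y^2/2$ for all large $|y|$, $\frac12\le F_{yy}\le\frac32$, and $\int e^{-F(\theta,y)}dy=\sqrt{2\pi}$ for all $\theta$.
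\item $\omega\ge c\epsilon^2$ for all $0<\epsilon\le\epsilon_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Construction.} The cycle alternates a change of shape with a dilation.
Fix $0\ne\zeta\in C_c^\infty(\R)$ and $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-1,1]$. For small $\delta>0$ and large $R$, let
\begin{gather*}
r=\delta(2+\cos\theta),\qquad\lambda=(1-\delta\sin\theta)^{1/4},\\
\Psi=y+(\lambda-1)y\chi(y/R)+r\zeta(\lambda y),\qquad F=\tfrac12\Psi^2-\log\Psi_y .
\end{gather*}
Uniformly in $R\ge1$, the quantities $\Psi_y-1$, $(1+|y|)\Psi_{yy}$ and $\Psi_{yyy}$ are $O(\delta)$. So $F_{yy}=1+O(\delta)$, and the first property holds for small $\delta$.
The function $v=-\Psi_\theta/\Psi_y$ has compact support in $y$, and differentiation shows that $v_y-F_yv=F_\theta$.

We claim that $\delta$ and $R$ can be chosen so that
\begin{align}\label{Eq:I}
\mathcal I:=\int_0^{2\pi}\E_{\nu^\theta}[F_{yyy}v_{yy}]\,d\theta<0 .
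\end{align}
Define
\[
G_r(x)=\tfrac12(x+r\zeta)^2-\log(1+r\zeta'),\qquad u_r=\frac\zeta{1+r\zeta'},\qquad j(r)=\frac1{\sqrt{2\pi}}\int G_r'''u_r''e^{-G_r}dx .
\]
We have $j(0)=0$. Gaussian integration by parts gives
\[
j'(0)=\E_{\gamma_1}[(x\zeta-\zeta')'''\zeta'']=\E_{\gamma_1}[3(\zeta'')^2+(\zeta''')^2]>0 .
\]
Fix $\delta$ so small that $j>0$ on $[\delta,3\delta]$.
On $|y|\le R$ we have $F=G_r(\lambda y)-\log\lambda$ and $v=-(\dot\lambda y+\dot ru_r(\lambda y))/\lambda$, where dots denote $\theta$-derivatives.
On $|y|>R$ the integrand $F_{yyy}v_{yy}$ is bounded uniformly in $R$, and this region has vanishing probability. So as $R\to\infty$,
\[
\mathcal I\to-\int_0^{2\pi}\dot r\lambda^4j(r)\,d\theta=-\delta^2\int_0^{2\pi}\sin^2\theta\,j(r)\,d\theta<0,
\]
where we used $\int_0^{2\pi}\dot rj(r)\,d\theta=0$. We fix $R$ so that~\eqref{Eq:I} holds.

{\em Expansion in $\epsilon$.}
Let $t=\epsilon/2$, let $\hat F(\theta,z)$ be the Moreau envelope of $F(\theta,\cdot)$ with parameter $t$, and let $A(\theta)=-\log\int e^{-\hat F}dz$.
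Let $Y\sim\nu^\theta_\epsilon$, $Z=Y+tF_y(\theta,Y)$ and $b=F_y(\theta,Y)$.
By the envelope theorem, $\hat F_z(\theta,Z)=b$ and $\hat F_\theta(\theta,Z)=F_\theta(\theta,Y)$.
Stationarity of PLA says that
\begin{align}\label{Eq:Stat}
Z+tb\stackrel d=Z-tb+2\sqrt t\,\xi,\qquad\xi\sim\N(0,1)\text{ independent of }Z .
\end{align}

Define $\psi$, up to a constant, by $\psi'(z)=e^{\hat F(\theta,z)}\int_{-\infty}^z(\hat F_\theta-A')e^{-\hat F}$. Then $\psi''-\hat F_z\psi'=\hat F_\theta-A'$.
By the implicit function theorem, $\hat F$ is smooth in $(t,\theta,z)$ up to $t=0$, where $\hat F=F$ and $A'=0$.
Outside a fixed compact set, $\hat F=z^2/(2(1+t))$, so there $\psi'$ is $\pm A'$ times a Gaussian Mills ratio.
Hence, as $\epsilon\to0$, $\psi'$ and each of its derivatives are bounded and converge to those of $v$, uniformly in $(\theta,z)$.
Theorem~\ref{Thm:Max} gives $\nu^\theta_\epsilon\le(1+o(1))\nu^\theta$. So $Z$ has bounded moments and converges in law to $\nu^\theta$.

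Let $D=\partial^2-b\partial$, with $b$ treated as a constant in its powers.
We test~\eqref{Eq:Stat} against $\sum_{i=0}^3\frac{(-t)^i}{i!}\psi^{(2i)}$.
By Taylor's theorem, the left and right sides are, respectively,
\[
\sum_{i=0}^3\frac{(-t)^i}{i!}\E[D^i\psi(Z)]+O(t^4)\qquad\text{and}\qquad\sum_{i=0}^3\frac{t^i}{i!}\E[D^i\psi(Z)]+O(t^4).
\]
Since $\E[D\psi(Z)]=m-A'$, subtracting gives $m-A'=-\frac{\epsilon^2}{24}\E[D^3\psi(Z)]+O(\epsilon^3)$.
With $g=F_y$ and $w=v_{yy}$, integration by parts against $e^{-F}$ gives
\[
\E[D^3\psi(Z)]\to\E_{\nu^\theta}[w'''-3gw''+3g^2w'-g^3w]=-2\,\E_{\nu^\theta}[g''w],
\]
and the convergence is bounded in $\theta$. As $A$ is periodic, $\int_0^{2\pi}m=\frac{\epsilon^2}{12}\mathcal I+o(\epsilon^2)$. The second property follows from~\eqref{Eq:I}.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Lower}}\label{Sec:Lower}

Fix $F$ from Lemma~\ref{Lem:Cycle}. Let $B\ge1$ bound $|F_\theta|$, $|F_{\theta\theta}|$ and $|F_{\theta y}|$, and let $K=1+2B+4B^2$. We may assume $\epsilon_0\le1/(2K)$.
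Below, $C$ depends only on $F$, and $C_\epsilon$ also depends on $\epsilon$.

By additivity it suffices to treat $n=2$: we then take $\lfloor n/2\rfloor$ independent copies, and one Gaussian coordinate if $n$ is odd.
By scaling, we may take $L=1/\epsilon_0$ and $\epsilon=\epsilon_0h$. Let
\[
\sigma_0=2\sqrt\alpha,\qquad\bar q=\min\{q,\sigma_0^{-2}\},\qquad N=c_1\omega\bar q,
\]
where $c_1>0$ is a small constant depending only on $F$. None of the constants $C$ depends on $c_1$.
Since $\sigma_0^{-2}=\epsilon_0\kappa/4$, the choice of $q_0(h)$ lets us assume that $\bar q$ and $N$ are large in terms of $\epsilon$.

\paragraph{Step 1: The target.}
Let $\ell\colon\R\to[1,2/\sigma_0]$ be smooth, with $-1\le\ell'\le0$ and
\[
\ell(s)=\frac1{\sigma_0}-\frac sN\quad\text{on }[0,s_\ast],\qquad\text{where }s_\ast\text{ is defined by }\ell(s_\ast)=\frac{\sqrt{\bar q}}2 .
\]
Thus $N/2\le\sigma_0s_\ast\le N\le\sigma_0^{-2}$. Let $\sigma=1/\ell$, so that $0\le\sigma'\le\sigma^2$, and define
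\[
\theta(s)=\int_0^s\sigma,\qquad V''=K\sigma^2,\quad V(0)=V'(0)=0,\qquad f(s,y)=V(s)+F(\theta(s),y).
\]
We have $|\partial_s^2f-K\sigma^2|\le2B\sigma^2$ and $|\partial_s\partial_yf|\le B\sigma$. By the choice of $K$,
\[
\alpha I\preceq\mathrm{diag}(\sigma^2,\tfrac14)\preceq\nabla^2f\preceq2KI\preceq LI .
\]
The $s$-marginal of $\nu$ is proportional to $e^{-V}$. On $[0,s_\ast]$, integration gives
\begin{align}\label{Eq:Explicit}
\theta=N\log(\sigma/\sigma_0),\qquad V'=KN(\sigma-\sigma_0)=K\sigma_0s\,\sigma .
\end{align}

There is a box $\mathcal X=\{\sigma_0|s|\le C,\ |y|\le C\}$ with $\nu_\epsilon(\mathcal X)\ge\frac12$.
For the first coordinate, $f(x^\ast)\le f(0)$ puts the $s$-coordinate of $x^\ast$ within $C/\sigma_0$ of $0$, and $\E_{\nu_\epsilon}\|x-x^\ast\|^2\le8/\sigma_0^2$.
For the second, $|F_y-y|\le C$, so in stationarity $y$ is within $C$ of a centered Gaussian of variance at most $1$.

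\paragraph{Step 2: A steered process.}
Let $w=\max\{V',\sigma_0\}$, and let $T_\theta$ be the proximal map of $F(\theta,\cdot)$.
Starting from $(s_0,y_0)\in\mathcal X$, with independent standard Gaussians $\xi_j,\xi_j'$, define
\[
s_{j+1}=s_j+\epsilon w(s_j)+\sqrt{2\epsilon}\,\xi_j,\qquad y_{j+1}=T_{\theta(s_{j+1})}(y_j+\sqrt{2\epsilon}\,\xi_j').
\]
Let $\tau\geq 1$ be the first time that $s_j\ge s_\ast$. Expectations refer to this process unless stated otherwise.

PLA obeys the same equation for $y_{j+1}$. Its other equation reads $s_{j+1}+\epsilon G_j=s_j+\sqrt{2\epsilon}\,\xi$, where $G_j=\partial_sf(s_{j+1},y_{j+1})$ and $\xi$ is standard Gaussian.
Given the past and $\xi_j'$, the derivative of the left side with respect to $s_{j+1}$ is
\[
1+\epsilon\Big(\partial_s^2f-\frac{\epsilon(\partial_s\partial_yf)^2}{1+\epsilon\partial_y^2f}\Big)\ge1,
\]
by convexity. So the conditional density of $s_{j+1}$ under PLA is at least $e^{-\mathcal L_j}$ times its density under the steered process, where
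\[
\mathcal L_j=\frac{(s_{j+1}-s_j+\epsilon G_j)^2}{4\epsilon}-\frac{\xi_j^2}2 .
\]

Let $\phi(s)=(e^{V(s)}/(1+s^2))^\beta$. Since $\int e^{-V}\ge\sqrt{2\pi/K}$, inequality~\eqref{Eq:Holder} gives $\E_{\nu_\epsilon}[\phi]\le Ce^{R_{q,\nu}(\nu_\epsilon)}$.
Along stationary PLA, $\sum_{j\ge0}(1+j)^{-2}\phi(s_j)$ has mean at most $2\,\E_{\nu_\epsilon}[\phi]$.
We keep only the term $j=\tau$, restrict the starting point to $\mathcal X$, change measure, and apply Jensen's inequality. This yields
\begin{align}\label{Eq:Change}
R_{q,\nu}(\nu_\epsilon)\ge-C+\inf_{(s_0,y_0)\in\mathcal X}\E\Big[\beta V(s_\tau)-2\log(1+s_\tau)-2\log(1+\tau)-\sum_{j<\tau}\mathcal L_j\Big].
\end{align}

\paragraph{Step 3: Estimates for the slow coordinate.}
Since $w\ge\sigma_0$, comparison with a Gaussian random walk gives
\begin{align}\label{Eq:Walk}
\E\, e^{-\sigma_0s_j/2}\le Ce^{-j\epsilon\sigma_0^2/4}.
\end{align}
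Hence $\tau$ has exponential tails and $\E\tau\le C(1+\sigma_0s_\ast)/(\epsilon\sigma_0^2)\le C_\epsilon\sigma_0^{-4}$.
Also $\E\sum_{j<\tau}(1+s_j^2)<\infty$, which justifies each use of optional stopping below.

On $(-\infty,s_\ast]$ we have $\sigma^2\le4/\bar q$ and $V'\le KN\sigma$. So for small $c_1$,
\begin{align}\label{Eq:Speed}
w\sigma\le4Kc_1\omega\le\tfrac12 .
\end{align}
For $j<\tau$, define
\[
\Delta_j=\epsilon w(s_j)+\sqrt{2\epsilon}|\xi_j|,\qquad\bar\sigma_j=\sigma(s_j+\Delta_j),\qquad\vartheta_j=\bar\sigma_j\Delta_j .
\]
Then $\sigma\le\bar\sigma_j$ between $s_j$ and $s_{j+1}$, and $|\theta(s_{j+1})-\theta(s_j)|\le\vartheta_j$.
Since $\ell\ge1$ is $1$-Lipschitz, \eqref{Eq:Speed} gives $\bar\sigma_j\le2\sigma(s_j)(1+\sqrt2|\xi_j|)$. Therefore
\begin{align}\label{Eq:Err}
\E\big[\bar\sigma_j^2+\vartheta_j^2/\epsilon\,\big|\,s_0,\dots,s_j\big]\le C\mathcal E(s_j),\qquad\mathcal E:=\sigma^2(1+\epsilon w^2).
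\end{align}
Moreover, $\epsilon w\le1/\sigma_0$ before time $\tau$, so $\E s_\tau\le s_\ast+\sigma_0^{-1}+2\,\E\tau\le C_\epsilon\sigma_0^{-4}$.
By Jensen's inequality, the two logarithms in~\eqref{Eq:Change} contribute at least $-C\log(1/\sigma_0)-C_\epsilon$.

\paragraph{Step 4: The fast coordinate stays near equilibrium.}
The map $T_\theta$ is $\varrho$-Lipschitz with $\varrho=(1+\epsilon/2)^{-1}$, and $|T_\theta u-T_{\theta'}u|\le\epsilon B|\theta-\theta'|$.
Hence $W_1(\nu_\epsilon^\theta,\nu_\epsilon^{\theta'})\le C|\theta-\theta'|$, and $m$ is $C$-Lipschitz.

Condition on the whole path $\mathbf s=(s_j)$, which is independent of $(\xi_j')$.
Let $d_j$ be the $W_1$ distance between the conditional law of $y_j$ and $\nu_\epsilon^{\theta(s_j)}$.
Then $d_0\le C$ and $d_{j+1}\le\varrho(d_j+C\vartheta_j)$.
Young's convolution inequality gives $\sum_{j<\tau}d_{j+1}^2\le C\epsilon^{-1}+C\epsilon^{-2}\sum_{j<\tau}\vartheta_j^2$, and thus
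\begin{align}\label{Eq:Adiabatic}
\sum_{j<\tau}\vartheta_jd_{j+1}\le C+\frac C\epsilon\sum_{j<\tau}\vartheta_j^2 .
\end{align}

\paragraph{Step 5: The cost of steering.}
Let $b=V'+\sigma\,(m\circ\theta)$, so that $|b'|\le C\sigma^2$ almost everywhere. Write $G_j=b(s_j)+D_j$, where
\[
D_j=b(s_{j+1})-b(s_j)+\sigma(s_{j+1})\big(F_\theta(\theta(s_{j+1}),y_{j+1})-m(\theta(s_{j+1}))\big).
\]
Then $|D_j|\le C\bar\sigma_j(1+\vartheta_j)$ and $|\E[D_j\mid\mathbf s]|\le C\bar\sigma_j(\vartheta_j+d_{j+1})$.
With $w$, $b$ and $V'$ evaluated at $s_j$, expanding the square gives
\[
\mathcal L_j=\sqrt{\epsilon/2}\,\xi_j(w+b)+\epsilon wb+\big(\epsilon w+\sqrt{\epsilon/2}\,\xi_j\big)D_j+\frac\epsilon4(G_j-w)^2 .
\]
The first term is a martingale increment.
Given $\mathbf s$, the third has mean at most $C\vartheta_j(\vartheta_j+d_{j+1})$.
The fourth is at most $\epsilon(w-V')^2+C(\bar\sigma_j^2+\vartheta_j^2)$.
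By~\eqref{Eq:Err} and~\eqref{Eq:Adiabatic},
\begin{align}\label{Eq:Cost}
\E\sum_{j<\tau}\mathcal L_j\le C+\E\sum_{j<\tau}\big[\epsilon wb+\epsilon(w-V')^2+C\mathcal E\big](s_j).
\end{align}

To sum the main term, let $\Lambda(s)=\beta V(s)+\int_0^{\theta(s)}(m+\frac\omega2)$.
Then $\Lambda'=b-V'/q+\omega\sigma/2$ and $|\Lambda''|\le C\sigma^2$. By Taylor's theorem and~\eqref{Eq:Err},
\[
\E\Lambda(s_\tau)-\Lambda(s_0)\ge\E\sum_{j<\tau}[\epsilon w\Lambda'-C\mathcal E](s_j).
\]
On $\mathcal X$ we have $\Lambda(s_0)\ge-C$.
Since $m$ is bounded and periodic with mean $-\omega$, we also have $\Lambda(s_\tau)\le\beta V(s_\tau)-\frac\omega2\theta(s_\ast)+C$.
Combining these facts with~\eqref{Eq:Cost},
\begin{align}\label{Eq:Gain}
\E\Big[\beta V(s_\tau)-\sum_{j<\tau}\mathcal L_j\Big]\ge\frac\omega2\theta(s_\ast)-C+\E\sum_{j<\tau}\Gamma(s_j),
\end{align}
where
\[
\Gamma=\epsilon w\Big(\frac{\omega\sigma}2-\frac{V'}q\Big)-\epsilon(w-V')^2-C\sigma^2-C\epsilon w^2\sigma^2 .
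\]

With this last constant $C$, let $A_\epsilon=1+8C/(\epsilon\omega)$. We may assume $N\ge2A_\epsilon$.
On $[A_\epsilon/\sigma_0,s_\ast]$, \eqref{Eq:Explicit} gives $w=V'\ge A_\epsilon\sigma$, so $C\sigma^2\le\epsilon w\sigma\omega/8$.
For small $c_1$ we also have $V'/q\le Kc_1\omega\sigma\le\omega\sigma/4$, and $Cw\sigma\le\omega/8$ by~\eqref{Eq:Speed}.
Thus $\Gamma\ge0$ on this interval.

On $(-\infty,A_\epsilon/\sigma_0]$ we have $\sigma\le2\sigma_0$ and $|V'|\le4K\sigma_0^2|s|$, so
\[
\Gamma\ge-C\sigma_0^2(1+\sigma_0^2s^2)\ge-C_\epsilon\sigma_0^2e^{-\sigma_0s/2}.
\]
By~\eqref{Eq:Walk}, the last term in~\eqref{Eq:Gain} is therefore at least $-C_\epsilon$.

\paragraph{Step 6: Conclusion.}
Let $\kappa_0=\sigma_0^{-2}=\epsilon_0\kappa/4$. Considering $q\le\kappa_0$ and $q>\kappa_0$ separately, \eqref{Eq:Explicit} gives
\[
\theta(s_\ast)=\frac{c_1\omega}2\,\bar q\log\frac{4\kappa_0}{\bar q}\ge\frac{c_1\omega}2\,q\log\Big(1+\frac{\kappa_0}q\Big).
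\]
By~\eqref{Eq:Change} and~\eqref{Eq:Gain},
\[
R_{q,\nu}(\nu_\epsilon)\ge\frac{c_1\omega^2}4\,q\log\Big(1+\frac{\kappa_0}q\Big)-C\log\kappa_0-C_\epsilon .
\]
Since $\bar q\le\min\{q,\kappa_0\}$, we have
\[
q\log(1+\kappa_0/q)\ge\bar q\log(1+\kappa_0/\bar q)\ge\frac{\bar q\log\kappa_0}{1+\log_2\bar q}.
\]
So when $\bar q$ is large in terms of $\epsilon$, the negative terms remove at most half of the first term.
Finally, $\omega\ge c\epsilon_0^2h^2$, and $\log(1+\kappa_0/q)\ge\frac{\epsilon_0}4\log(1+\kappa/q)$ by concavity. This proves Lemma~\ref{Lem:Lower}. \qed

\section{Proofs for Section~\ref{Sec:Max}}\label{Sec:ProofMax}

\subsection{Proof of Theorem~\ref{Thm:Max}}\label{Sec:ProofThmMax}

Gaussian mollification of $f$ preserves the Hessian bounds, and the gradients converge uniformly.
By lower semicontinuity, we may therefore assume that $f$ is smooth, with bounded derivatives of every order at least two.

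We compare PLA with two kernels that add more noise before the same proximal step.
The kernel $\bar P$ adds $\N(0,\epsilon(2+a)I)$. The kernel $Q$ runs the diffusion
\[
dU_t=\sqrt{2A_t(U_t)}\,dW_t,\qquad A_t(x+t\nabla f(x)):=I+t\nabla^2f(x),\qquad0\le t\le\epsilon .
\]

\begin{lemma}\label{Lem:Kernels}
We have $\nu Q=\nu$ and $\nu\bar P\le\big(\frac{1+h}{1+a}\big)^n\nu$.
\end{lemma}
\begin{proof}
Let $\varphi_t$ solve the backward equation $\partial_t\varphi_t+\Tr(A_t\nabla^2\varphi_t)=0$, with terminal condition in $C_b^\infty$.
Evaluate $\varphi_t$ and its derivatives at $x+t\nabla f(x)$. Integration by parts gives
\[
\frac d{dt}\E_\nu[\varphi_t]=\E_\nu[\partial_t\varphi_t+\langle\nabla f,\nabla\varphi_t\rangle]=\E_\nu[\partial_t\varphi_t+\Tr((I+t\nabla^2f)\nabla^2\varphi_t)]=0 .
\]
So if $U_0\sim\nu$, then $U_\epsilon\sim(I+\epsilon\nabla f)_\#\nu$, and $T(U_\epsilon)\sim\nu$.

For the second claim, let $g=\nabla f(y)$ and $\xi\sim\N(\epsilon g,\epsilon(2+a)I)$. By strong convexity,
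\[
\nu\bar P(y)=\det(I+\epsilon\nabla^2f(y))\,\E[\nu(y+\xi)]\le(1+h)^n\nu(y)\,\E\, e^{-\langle g,\xi\rangle-\alpha\|\xi\|^2/2}.
\]
Because $1+\alpha\epsilon(2+a)=(1+a)^2$, the last Gaussian integral equals $(1+a)^{-n}$ for every $g$.
\end{proof}

Let $\varphi,\bar\varphi$ be bounded between positive constants, with $\varphi\in C_b^\infty$. We say the pair $(\varphi,\bar\varphi)$ has {\em type $(S,E)$} if
\[
\log\varphi(x)\le\log\bar\varphi(\bar x)+\frac{\|x-\bar x\|^2}{2a\epsilon S}+E\qquad\text{for all }x,\bar x .
\]
For $S=0$, this means $\log\varphi\le\log\bar\varphi+E$.

\begin{lemma}\label{Lem:Shift}
Let $(\varphi,\bar\varphi)$ have type $(S,E)$, and let $S^+=(1+a)^2S$.
\begin{enumerate}
\item $(P\varphi,\bar P\bar\varphi)$ has type $(S^++1,\;E+n\log(1+a))$.
\item If $S>0$, then $(P\varphi,Q\bar\varphi)$ has type $(S^++1,\;E+\frac{n\kappa h}{12S^+})$.
\end{enumerate}
\end{lemma}
\begin{proof}
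Since $T$ is a contraction, $(\varphi\circ T,\bar\varphi\circ T)$ has type $(S^+,E)$.
Split $x-\bar x=d_1+d_2$ with $d_1=(x-\bar x)/(S^++1)$. Then $\|d_1\|^2+\|d_2\|^2/S^+=\|x-\bar x\|^2/(S^++1)$, where the second term is $0$ if $S=0$.

For the first claim, shifting by $d_2$ gives
\[
P\varphi(x)\le e^{E+\|d_2\|^2/(2a\epsilon S^+)}\int\bar\varphi(T(\bar x+z))\,\gamma_{2\epsilon}(z-d_1)\,dz .
\]
The Cauchy--Schwarz inequality $\frac{\|z\|^2}{2\epsilon+a\epsilon}\le\frac{\|z-d_1\|^2}{2\epsilon}+\frac{\|d_1\|^2}{a\epsilon}$ implies
\[
\gamma_{2\epsilon}(z-d_1)\le(1+a/2)^{n/2}e^{\|d_1\|^2/(2a\epsilon)}\gamma_{\epsilon(2+a)}(z),
\]
and the claim follows.

For the second claim, let $\phi_t=\log((\varphi\circ T)\ast\gamma_{2(\epsilon-t)})$, which solves $\partial_t\phi_t+\Delta\phi_t+\|\nabla\phi_t\|^2=0$.
Let $b_t=2\nabla\phi_t(X_t)$ and $c_t=2td_1/\epsilon^2$, where
\[
dX_t=b_t\,dt+\sqrt2\,dW_t,\quad X_0=x,\qquad d\bar X_t=(b_t+c_t)\,dt+\sqrt{2A_t(\bar X_t)}\,dW_t,\quad\bar X_0=\bar x .
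\]
The drifts are bounded. It\^o's formula gives the identity below. Girsanov's theorem, Jensen's inequality and $A_t\succeq(1+\alpha t)I$ give the inequality.
\begin{align*}
\log P\varphi(x)&=\E\Big[\log\varphi(TX_\epsilon)-\frac14\int_0^\epsilon\|b_t\|^2dt\Big],\\
\log Q\bar\varphi(\bar x)&\ge\E\Big[\log\bar\varphi(T\bar X_\epsilon)-\frac14\int_0^\epsilon\frac{\|b_t+c_t\|^2}{1+\alpha t}dt\Big].
\end{align*}
Now $\frac{\|b_t+c_t\|^2}{1+\alpha t}\le\|b_t\|^2+\frac{\|c_t\|^2}{\alpha t}$, and $\frac14\int_0^\epsilon\frac{\|c_t\|^2}{\alpha t}dt=\frac{\|d_1\|^2}{2a\epsilon}$.
Furthermore,
\[
X_\epsilon-\bar X_\epsilon=d_2+\sqrt2\int_0^\epsilon\big(I-\sqrt{A_t(\bar X_t)}\big)\,dW_t .
\]
Since $0\preceq\sqrt{A_t}-I\preceq\frac{tL}2I$, we get $\E\|X_\epsilon-\bar X_\epsilon\|^2\le\|d_2\|^2+nh^2\epsilon/6$.
Subtracting the two displays and using $h^2/a=\kappa h$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Max}]
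The pair $(\varphi,\varphi)$ has type $(0,0)$.
We apply the first part of Lemma~\ref{Lem:Shift} $k_0=\min\{k,\lceil\kappa\rceil\}$ times, and then the second part $k-k_0$ times.
After $j$ applications the first parameter is $S_j=\sum_{i<j}(1+a)^{2i}$. It satisfies $S_j\ge(1+a)^{2j-2}$ and $S_j^+\ge j(1+ja)$.
Comparing with an integral, and using $\lceil\kappa\rceil a\ge h$,
\[
\sum_{j\ge\lceil\kappa\rceil}\frac1{j(1+ja)}\le2\log\Big(1+\frac1{\lceil\kappa\rceil a}\Big)\le2\log\Big(1+\frac1h\Big).
\]
Set $x=x^\ast$ and average over $\bar x\sim\nu$. By Jensen's inequality and Lemma~\ref{Lem:Kernels},
\[
\log\E_{\rho_k}[\varphi]\le\log\E_\nu[\varphi]+\frac n{2a^2S_k}+nk_0\log(1+h)+\frac{n\kappa h}6\log\Big(1+\frac1h\Big).
\]
Since $k_0\le2\kappa$, the last two terms total at most $3n\kappa h\log\frac eh$.
This holds for all $\varphi\in C_b^\infty$ bounded away from zero, so it bounds $\log(\rho_k/\nu)$.
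\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Small}}\label{Sec:ProofSmall}

In this proof and the next, we raise $f$ using bumps placed between the points that PLA visits.
Fix a smooth $\eta\ge0$ with compact support in $(\frac14,\frac34)$ and $\int\eta=1$.

\begin{proof}[Proof of Theorem~\ref{Thm:Small}]
The first claim is Lemma~\ref{Lem:Lower} with $q=\infty$.
For the second, Example~\ref{Ex:Gauss} handles $h$ bounded below. So take $L=\frac32$ and $\epsilon\le\frac1{64}$. All limits below are as $n\to\infty$ with $\epsilon$ fixed.

Let $P_0$ be the PLA kernel for $\N(0,I)$, with density $p_0$. It is reversible with respect to $\mu=\N(0,(1+\epsilon/2)^{-1}I)$.
Started at $0$, its $j$-th iterate has law $\N(0,r_j^2I)$, where $r_j^2=2\epsilon\sum_{i=1}^j(1+\epsilon)^{-2i}$.
Let $J=\lfloor1/(4\epsilon)\rfloor$ and $d_j=r_j-r_{j-1}$.
For $1\le j\le J$ we have $r_j^2-r_{j-1}^2\ge\epsilon$ and $r_j^2\le2\epsilon j\le\frac12$. Hence $d_j^2\ge\epsilon/(8j)$.

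Let $c_2=1/(2\|\eta'\|_\infty)$. Define $\psi=0$ on $[r_J,\infty)$, and $\psi'(r)=-c_2d_j\,\eta((r-r_{j-1})/d_j)$ on $[r_{j-1},r_j]$ for $j\le J$. Let
\[
f(x)=\tfrac12\|x\|^2+n\,\psi(\|x\|/\sqrt n).
\]
The Hessian of the second term has eigenvalues $\psi''(r)$ and $\psi'(r)/r$, both at most $\frac12$ in absolute value.
So $\nu$ is $\frac12$-SLC and $\frac32$-smooth.
Since $\psi$ vanishes beyond $r_J<1$,
\[
\nu(0)\le(1+o(1))\,\gamma_1(0)\,e^{-n\psi(0)},\qquad\psi(0)=c_2\sum_{j\le J}d_j^2\ge\frac{c_2\epsilon}8\log J .
\]

Let $\mathcal A=\{x\colon\|x\|/\sqrt n\in\operatorname{supp}\psi'\}$. By~\eqref{Eq:Kernel}, $p(x,y)=p_0(x,y)$ whenever $y\notin\mathcal A$.
The support of $\psi'$ has positive distance from $\{r_j\colon j\ge0\}$.
By Gaussian concentration, $\mu$ and all the laws $\N(0,r_j^2I)$ give $\mathcal A$ probability at most $2e^{-c_\epsilon n}$, for some $c_\epsilon>0$.
By~\eqref{Eq:TV},
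\[
\TV(\nu_\epsilon,\mu)\le\TV(\nu_\epsilon P^n,\mu P^n)+n\,\TV(\mu P,\mu P_0)\le o(1)+n\,\mu(\mathcal A)\to0 .
\]
Likewise $\TV(\delta_0P_0^n,\mu)\to0$.

Now write $\nu_\epsilon=\nu_\epsilon P^n$, keep only the paths that avoid $\mathcal A$, and use the reversibility of $P_0$.
If $(x_j)$ is the $P_0$-chain started at $0$, then
\[
\nu_\epsilon(0)\ge\mu(0)\,\E\Big[\frac{\nu_\epsilon(x_n)}{\mu(x_n)}\,\mathbf 1\{x_1,\dots,x_{n-1}\notin\mathcal A\}\Big]\ge(1-o(1))\,\mu(0).
\]
The last step holds because the indicator and the density ratio both tend to $1$ in probability.
Both densities are continuous and $\mu(0)\ge\gamma_1(0)$. Therefore $R_{\infty,\nu}(\nu_\epsilon)\ge n\psi(0)-o(1)\ge c\,nh\log\frac eh$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:LSI}}\label{Sec:ProofLSI}

\begin{proof}[Proof of Theorem~\ref{Thm:LSI}]
Let $(\epsilon_i)$ be a sequence in $(0,1)$ that contains every rational in $(0,1)$ infinitely often.
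Choose geometric progressions $x_{i,j}=X_i(1+\epsilon_i)^j$, $0\le j\le J_i$, with last points $Y_i=x_{i,J_i}$, such that
\[
\epsilon_iX_i\ge4,\qquad Y_i\ge iX_i,\qquad X_{i+1}>Y_i+2 .
\]
On each gap $[x,x+d]$ between consecutive points of a progression, set $f'(z)=z+2d\,\eta((z-x)/d)$.
Elsewhere on $[0,\infty)$ set $f'(z)=z$, and extend $f$ to an even function with $f(0)=0$.
Since $4\le d\le x$, the derivatives $f''$ and $f'''$ are bounded, and $z\le f'(z)\le Cz$ for $z\ge0$. We take $L=1+2\|\eta'\|_\infty$.

By the Bobkov--G\"otze criterion~\cite{BG99}, an even positive density satisfies LSI if and only if
\[
\sup_{x>0}\;\nu([x,\infty))\log\frac1{\nu([x,\infty))}\int_0^x\frac{dz}{\nu(z)}<\infty .
\]
This holds here. Indeed, for $x\ge1$, $f'(z)\ge z$ gives $\nu([x,\infty))\le Ce^{-f(x)}/x$ and $\int_0^xe^f\le Ce^{f(x)}/x$, while $f'(z)\le Cz$ gives $-\log\nu([x,\infty))\le Cx^2$.

Fix $0<\epsilon<1/L$. Then $|Tu|\le|u|/(1+\epsilon)$, and the transition density is positive and continuous.
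By the Foster--Lyapunov criterion, PLA has a unique stationary distribution $\nu_\epsilon$.

Pass to a subsequence along which $\epsilon_i\to\epsilon$, and let $I_j=[x_{i,j}-1,x_{i,j}+1]$. On each $I_j$ we have $f'(z)=z$.
One step from a fixed compact set gives $\nu_\epsilon(I_0)\ge e^{-O(X_i^2)}=e^{-o(Y_i^2)}$.
By~\eqref{Eq:Kernel}, from any point of $I_j$ the chain moves to $I_{j+1}$ with probability at least
\[
\exp\Big(-\frac{((1+\epsilon)x_{i,j+1}-x_{i,j})^2}{4\epsilon}-O(x_{i,j+1})\Big).
\]
Summing the geometric series,
\[
-\log\nu_\epsilon(I_{J_i})\le\frac{((1+\epsilon)(1+\epsilon_i)-1)^2}{4\epsilon\,((1+\epsilon_i)^2-1)}Y_i^2+o(Y_i^2)=\Big(\frac12+\frac\epsilon4+o(1)\Big)Y_i^2 .
\]
On the other hand, a gap of length $d$ adds $2d^2$ to $f$. So $f(Y_i)\ge\frac12Y_i^2+\frac{2\epsilon_i}{2+\epsilon_i}(Y_i^2-X_i^2)$, and
\[
-\log\nu(I_{J_i})\ge\Big(\frac12+\frac{2\epsilon}3-o(1)\Big)Y_i^2 .
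\]
Applying~\eqref{Eq:Holder} to the indicator of $I_{J_i}$,
\[
\beta R_{q,\nu}(\nu_\epsilon)\ge\Big[\Big(1-\frac1q\Big)\Big(\frac12+\frac{2\epsilon}3\Big)-\frac12-\frac\epsilon4-o(1)\Big]Y_i^2\ge\Big(\frac{5\epsilon}{12}-\frac7{6q}-o(1)\Big)Y_i^2 .
\]
For $q\ge3/\epsilon$, the right side tends to infinity.
\end{proof}

\section{Discussion}\label{Sec:Disc}

We have determined the worst-case R\'enyi bias of PLA under SLC, up to constants, for step sizes $\epsilon\gtrsim1/L$ and all large orders.
The finiteness that Wibisono observed for Gaussians extends to all smooth SLC targets, even in max-divergence.
The Gaussian size of the bias does not extend, and under LSI alone finiteness fails too.

Some questions remain open.
For small $h=\epsilon L$, our bounds on $\B_\infty$ match when $h$ is fixed, and when $\kappa\geq 3$ is fixed and $n$ is large. They do not match jointly: the coefficient of $n\kappa$ lies between the orders $h^4$ and $h\log\frac eh$.
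We have also not shown that the iteration count $\tilde O(n\kappa^2/\delta)$ is optimal for PLA.
Our main lower bound needs $q\ge q_0$ and $n\ge2$, so it does not decide whether the $\chi^2$ bias, or the bias in one dimension, must grow with $\kappa$.

\end{document}
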